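\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\KL}{\mathsf{KL}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\CADD}{\mathsf{CADD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Limits of Radius Selection in Quickest Change Detection using Wasserstein Ambiguity Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the choice of the radii in the minimax robust CUSUM test built from Wasserstein ambiguity sets around two training samples. We show that in dimension $d\ge5$ no choice is rate-optimal. Given $n$ samples from each of two Lipschitz densities, a histogram CUSUM test exceeds the delay of the exact CUSUM test by a fraction $O(n^{-2/(d+2)})$. For the robust test, the worst-case excess is at least of order $n^{-4/(3d)}$, simultaneously for all radii. The bound therefore covers cross-validation and oracle tuning. Unless a radius is $o(n^{-1/d})$, it also covers every minimax extension of the discrete least favorable distributions. For the usual radii, which cover the true distributions with a margin, the best rate is exactly $n^{-1/d}$ when $d\ge3$. In contrast, a data-driven radius attains the histogram rate when $d=1$, and up to a logarithmic factor when $d=2$.
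\end{abstract}

\section{Introduction}\label{sec:intro}

In quickest change detection, one monitors a data stream and must react soon after its distribution changes, while rarely raising a false alarm. If both distributions are known, the CUSUM test \cite{page} has asymptotically the smallest delay \cite{lorden,lai}. If they are only known to lie in two ambiguity sets, the CUSUM test of a pair of least favorable distributions (LFDs) is minimax, exactly or asymptotically, under stochastic boundedness conditions \cite{uvm,molloy}.

Building on \cite{gao18}, Xie \cite{xie22} made this approach non-parametric by taking Wasserstein balls around two training samples, and reduced the search for the LFDs to a finite convex program. Two questions were left open there. One is how the radii should be chosen. The other is what is lost because the LFDs are discrete and must be extended to new observations.

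Existing results give sufficient radii. For a known pre-change distribution, \cite{xlv} takes a ball large enough to contain the true post-change distribution. For hypothesis testing, \cite{xgx} bounds the radii at which the balls contain a pair with the same optimal test as the true pair. These radii deteriorate quickly with the dimension. In stochastic optimization over parametric or low-complexity classes, this curse of dimensionality is removed by choosing smaller radii \cite{bkm,gao23}. It is natural to hope that good tuning, for example by the cross-validation suggested in \cite{xie22}, also makes the robust CUSUM test statistically efficient.

The main contribution of this work is to show that this is impossible when $d\ge5$. We measure a test by its relative excess delay under the true distributions, after its threshold has been calibrated to the true false alarm rate. For Lipschitz densities, an excess of $\epsilon$ is reached by a histogram with order $\epsilon^{-(d+2)/2}$ training samples. The robust test needs order $\epsilon^{-d}$ samples with covering radii, and at least order $\epsilon^{-3d/4}$ samples with any radii. The cause is a conflict between two effects of the Lagrange multipliers of the radii. Large multipliers force the log-likelihood ratio of the LFDs to oscillate between neighboring training points. Smaller multipliers make it miss features of the true ratio, even features much wider than the spacing of the points.

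The closest lower bounds that we know concern estimators defined by optimization over a fixed class. Birg\'e and Massart \cite{bm} constructed classes on which minimum contrast estimators are suboptimal, and Kur et al.\ \cite{kur} proved that least squares convex regression is suboptimal for $d\ge5$. Here the class changes with the radii, and these may depend on the data in any way. Our proof uses the idea, found in \cite{chatterjee}, of locating an optimizer by comparing expected optimal values. It also uses a two-sided deformation of the kind familiar from Mermin--Wagner arguments \cite{pfister}.

Section~\ref{sec:setup} defines the tests and the excess delay. Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:conclusion} discusses what remains open, and the Appendix contains the proofs.

\section{Problem Setup}\label{sec:setup}

Let $\cX=[0,1]^d$ with the Euclidean distance. The observations $X_1,X_2,\ldots$ are independent, with distribution $\mu$ before an unknown change-point and $\nu$ from then on. We write $p,q$ for the densities of $\mu,\nu$, and
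\[
\ell=\log(q/p),\qquad K=\KL(\nu\|\mu),\qquad \sigma(f)=\int f\,d\sigma .
\]
Let $\cF_M$ be the class of pairs $(\mu,\nu)$ such that $p$ and $q$ are $M$-Lipschitz with values in $[1/2,2]$, and $K\ge1/100$. Integrals without a measure are Lebesgue integrals over $\cX$.

\subsection{Performance Criteria}

A \emph{score} is a bounded Borel function $f$ on $\cX$. Its CUSUM test with threshold $b$ is
\[
T_b=\inf\{t:S_t\ge b\},\quad S_t=S_{t-1}^++f(X_t),\quad S_0=0 .
\]
False alarms are measured by the average run length (ARL) $\E^\mu_\infty[T_b]$. Delay is measured by Lorden's $\WADD$ \cite{lorden} or Pollak's $\CADD$ \cite{pollak}. Under either measure, the smallest delay of a stopping time with ARL at least $\gamma$ is $(1+o(1))\log\gamma/K$ as $\gamma\to\infty$ \cite{lorden,lai}.

Suppose $\mu(f)<0<\nu(f)$, and let $\theta=\theta(f)$ be the positive root of $\mu(e^{\theta f})=1$. It is classical that $\log\E^\mu_\infty[T_b]\sim\theta b$ and that both delays are asymptotic to $b/\nu(f)$ \cite{siegmund}. Thus the test with true ARL $\gamma$ has delay $(1+\Delta(f)+o(1))\log\gamma/K$, with $\Delta(f)$ defined as follows.

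\begin{definition}[Excess delay]
If $\mu(f)<0<\nu(f)$, then
\[
\Delta(f)=\frac{K}{\theta(f)\,\nu(f)}-1 .
\]
Otherwise the delay is not $O(\log\gamma)$, and we set $\Delta(f)=\infty$.
\end{definition}

Let $\phi(u)=e^u-1-u$ and $u=\theta f-\ell$. Since $\nu(e^u)=1$,
\begin{equation}\label{eq:loss}
\cL:=\nu(\phi(u))=K-\theta\nu(f),\qquad \Delta(f)=\frac{\cL}{K-\cL}.
\end{equation}

\subsection{Uncertainty Model}

We are given independent training samples $x_1,\ldots,x_n\sim\mu$ and $y_1,\ldots,y_n\sim\nu$, with empirical distributions $\mu_n$ and $\nu_n$. Let $\W$ be the Wasserstein distance of order one. For radii $r_1,r_2>0$, the ambiguity sets of \cite{xie22} are
\[
\cP_1=\{\mu':\W(\mu',\mu_n)\le r_1\},\
\cP_2=\{\nu':\W(\nu',\nu_n)\le r_2\}.
\]
A pair of LFDs $(\tilde\mu,\tilde\nu)$ is a minimizer in
\begin{equation}\label{eq:I}
I=\min_{\mu'\in\cP_1,\ \nu'\in\cP_2}\KL(\nu'\|\mu').
\end{equation}
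It exists by compactness and lower semicontinuity. The robust problem is meaningful only for disjoint sets, so throughout we consider only radii with $I>0$.

The typical spacing of the training points is
\[
h=n^{-1/d}.
\]
For any distribution on $\cX$, the expected Wasserstein distance to the empirical distribution of $N$ samples is at most $C\psi_d(N)$, where $C$ depends only on $d$ and
\[
\psi_1=N^{-1/2},\quad \psi_2=\sqrt{\log(2N)/N},\quad \psi_d=N^{-1/d}\ (d\ge3);
\]
see \cite{bl}. Conversely, a volume count shows that every set $Y$ of $n$ points satisfies $\int\dist(z,Y)\,dz\ge ch$.

\subsection{Minimax Robust CUSUM Tests}

The LFDs determine a log-likelihood ratio only at training points. An extension keeps the robust guarantee if it satisfies the two weak stochastic boundedness inequalities of \cite{molloy}.

\begin{definition}[Minimax score]
A score $f$ is minimax if
\[
\mu'(e^f)\le1\ \ \forall\mu'\in\cP_1,\qquad \nu'(f)\ge I\ \ \forall\nu'\in\cP_2 .
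\]
\end{definition}

With $b=\log\gamma$, such a score has ARL at least $\gamma$ on $\cP_1$, and delay at most $(b+\sup f)/I$ on $\cP_2$ by Wald's identity. Its CUSUM test is therefore asymptotically minimax over the two sets. Our question is how small $\Delta(f)$ can be made by choosing the radii and the minimax score.

\section{Excess Delay and the Choice of Radii}\label{sec:theory}

We first describe all minimax scores. We then give the rates that can be achieved, followed by the lower bounds. ``With high probability'' refers to the training samples and means with probability tending to one as $n\to\infty$.

\subsection{Least Favorable Distributions and Minimax Scores}

A \emph{dual solution} consists of multipliers $\lambda_1,\lambda_2\ge0$, a $\lambda_2$-Lipschitz function $G$ and a $\lambda_1$-Lipschitz function $H$ such that $e^G\le H$ and
\begin{equation}\label{eq:dual}
\mu_n(H)+\lambda_1r_1\le1,\qquad \nu_n(G)-\lambda_2r_2\ge I .
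\end{equation}
Its \emph{contact set} is $Z=\{e^G=H\}$. We call $G$ a \emph{conic score} if, for some numbers $B_j$,
\begin{equation}\label{eq:conic}
G(z)=\max_{j}\{B_j-\lambda_2|z-y_j|\}.
\end{equation}
This is the form of the robust score found in \cite{xlv} for a known pre-change distribution. Envelopes similar to $G$ and $H$ appear in \cite{xgx} for hypothesis testing.

\begin{theorem}[Minimax scores]\label{thm:dual}
Let $r_1,r_2>0$ and $I>0$.

(a) A conic score exists. A score $f$ is minimax if and only if $G\le f\le\log H$ for some dual solution.

(b) For any dual solution and any LFDs, both multipliers are positive and \eqref{eq:dual} holds with equality. The LFDs are concentrated on $Z$, and $d\tilde\nu=e^Gd\tilde\mu$. Optimal transport from $\mu_n$ to $\tilde\mu$ never decreases $H$, and optimal transport from $\nu_n$ to $\tilde\nu$ never increases $G$.

(c) We have $\min e^G<\lambda_1/\lambda_2<\max e^G$. Moreover, $\tilde\mu\le\mu_n+\nu_n$ if $\lambda_1\ge\lambda_2$, and $\tilde\nu\le\mu_n+\nu_n$ if $\lambda_2\ge\lambda_1$.
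\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

By part (a), the false alarm condition assumed in \cite[Theorem 2]{xie22} can always be met.

\subsection{Achievable Rates}

Divide $\cX$ into equal cubes of side $1/\lceil n^{1/(d+2)}\rceil$. Let $\hat\mu,\hat\nu$ be the histograms of the two samples on these cubes, and define the data-driven radius
\[
\hat r=\max\{\W(\mu_n,\hat\mu),\W(\nu_n,\hat\nu)\}.
\]

\begin{theorem}[Upper bounds]\label{thm:upper}
Uniformly over $\cF_M$, the histogram score $\log(d\hat\nu/d\hat\mu)$ has excess delay $O_P(n^{-2/(d+2)})$. For $r_1=r_2=\hat r$, all minimax scores satisfy
\[
\Delta(f)=\begin{cases}
O_P(n^{-2/3}),& d=1,\\
O_P(\sqrt{\log n/n}),& d=2,\\
O_P(n^{-1/d}),& d\ge3 .
\end{cases}
\]
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The histogram rate is the usual non-parametric rate for Lipschitz functions, and it serves as our benchmark. For $d=1$ the robust test attains it with a radius $O_P(n^{-2/3})$. This is much smaller than the radius of order $n^{-1/2}$ needed to cover the true distributions.

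\subsection{Lower Bounds}

The next theorem is our main result.

\begin{theorem}[No radii are rate-optimal]\label{thm:main}
Let $d\ge5$. There is $M=M(d)$ such that, for each $\rho\in(0,1]$, there are $c>0$ and a sequence of pairs in $\cF_M$, indexed by $n$, with the following property. With high probability,
\[
\Delta(f)\ge c\,n^{-4/(3d)}
\]
holds simultaneously for

(i) all radii $r_1,r_2>0$ and all conic scores $f$;

(ii) all radii $r_1,r_2\ge\rho\,n^{-1/d}$ and all minimax scores $f$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Since $4/(3d)<2/(d+2)$ exactly when $d>4$, the robust test loses to the histogram by a power of $n$. The radii and the extension may be selected with full knowledge of the samples and of $(\mu,\nu)$. The restriction in (ii) is mild: for small $\rho$, a ball of radius below $\rho n^{-1/d}$ contains no density bounded by $2$.

The radii given by concentration inequalities are worse still, and for them we can identify the exact rate.

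\begin{theorem}[Covering radii]\label{thm:cover}
Let $d\ge3$ and
\[
r_*=2\max\{\W(\mu_n,\mu),\W(\nu_n,\nu)\}.
\]
For $r_1=r_2=r_*$, all minimax scores have $\Delta(f)=O_P(n^{-1/d})$ uniformly over $\cF_M$. Conversely, for some $M$ and $c>0$ depending only on $d$, there is a sequence of pairs in $\cF_M$ such that, with high probability, $\Delta(f)\ge c\,n^{-1/d}$ for all $r_1=r_2\ge r_*$ and all minimax scores.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is not an approximation error. Once the multipliers exceed a constant, the true pair $(\ell,e^\ell)$ satisfies the Lipschitz constraints on $(G,H)$. Informally, the obstruction is as follows. A ripple in $q$ with amplitude and period $\delta$ is created by moving each $y_j$ a distance of about $\delta^2$. Transport takes place over distances of order at least $h$, so after symmetrization the move changes the transport cost by only about $\delta^4/h$. The ripple carries information $\delta^2$. The score can therefore follow it only if the multiplier $\lambda$ is at least of order $h/\delta^2$. But the score oscillates by about $\lambda h$ between training points. Its error is then at least of order $\min\{\delta,h^2/\delta^2\}$, which is largest at $\delta=h^{2/3}$.
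\end{remark}

\subsection{Extension to Other Degrees of Smoothness}

For $\alpha$-H\"older densities, standard estimators have squared $L^2$ error $O_P(n^{-2\alpha/(2\alpha+d)})$. The last step in the proof of Theorem~\ref{thm:upper} gives the same excess delay for their log-ratio, after the estimators are clipped to $[1/2,2]$.

\begin{theorem}[H\"older densities]\label{thm:holder}
Let $d\ge5$ and $0<\alpha<2$. There are $c>0$ and a sequence of pairs, with $K\ge1/100$ and densities in $[1/2,2]$ of bounded $C^\alpha$ norm, such that with high probability
\[
\Delta(f)\ge c\,n^{-4\alpha/((2+\alpha)d)}
\]
for all radii and all conic scores.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

For every such $\alpha$, this exponent is smaller than $2\alpha/(2\alpha+d)$ exactly when $d>4$.

\section{Conclusions and Discussions}\label{sec:conclusion}

Tuning the radii makes the Wasserstein robust CUSUM test as accurate as a histogram in dimension one, and nearly so in dimension two. From dimension five on, no tuning does. Several questions remain. First, we have not proved that the exponent $4/(3d)$ is sharp. For $d\ge5$ the best rate over the radii in Theorem~\ref{thm:main} lies between $n^{-4/(3d)}$ and $n^{-1/d}$. Second, for $d=3,4$ we rule out only covering radii. Third, our proof uses the curvature of the Euclidean norm, so it does not apply as written to the $\ell_1$ and $\ell_\infty$ costs. Finally, the kernel smoothing and binning of \cite{xie22} need not produce minimax scores. Theorem~\ref{thm:main}(ii) shows that, for radii at least of order $n^{-1/d}$, a modified score can be rate-optimal only by giving up that property.

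\section{Appendix}

Constants $C,c>0$ depend only on $d$ unless stated otherwise. In the upper bounds they may also depend on $M$. We repeatedly use
\begin{equation}\label{eq:var}
\KL(\nu'\|\mu')\ge\nu'(g)-\mu'(e^g)+1,
\end{equation}
which holds for bounded $g$, with equality only if $d\nu'=e^gd\mu'$.

\subsection{Proof of Theorem~\ref{thm:dual}}

(a) For $a,b\in[0,\infty)^n$ and $r\in[0,\infty)^2$, consider finite measures $\mu'$ and $\nu'$ obtained from $\sum_i a_i\delta_{x_i}$ and $\sum_j b_j\delta_{y_j}$ by transport of cost at most $r_1$ and $r_2$. Let $V(a,b,r)$ be the infimum over these measures of
\[
\int\log\frac{d\nu'}{d\mu'}\,d\nu'-\nu'(\cX)+\mu'(\cX).
\]
The function $V$ is nonnegative, convex, positively homogeneous, nonincreasing in $r$, and finite on the open orthant. At $a_i=b_j=1/n$ and the given radii it equals $I$. It therefore has a linear minorant
\[
\sum_i(1-A_i)a_i+\sum_jB_jb_j-\lambda_1r_1-\lambda_2r_2,\qquad\lambda_k\ge0,
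\]
that is exact at this point. Test the minorant on mass $1$ moved from $x_i$ to $z$ and mass $t=\exp(B_j-\lambda_2|z-y_j|)$ moved from $y_j$ to $z$. This gives $t\le A_i+\lambda_1|z-x_i|$. Hence $G$ in \eqref{eq:conic} and $H(z)=\min_i\{A_i+\lambda_1|z-x_i|\}$ satisfy $e^G\le H$. With $D=\mu_n(H)+\lambda_1r_1>0$, exactness gives
\[
I\le\nu_n(G)-\lambda_2r_2+1-D\le\nu_n(G)-\lambda_2r_2-\log D .
\]
So $(\lambda_1/D,\lambda_2,G-\log D,H/D)$ is a dual solution with a conic score.

If $G\le f\le\log H$ for a dual solution, then $f$ is minimax by the Lipschitz bounds. The converse is the usual Wasserstein duality \cite{gk}, which we recall. Let $f$ be minimax. The supremum of $\mu'(e^f)$ over the ball of radius $r$ is concave and nondecreasing in $r$. A supergradient $\lambda_1\ge0$ at $r_1$ satisfies
\[
\mu'(e^f)-\lambda_1\W(\mu',\mu_n)\le1-\lambda_1r_1\quad\text{for all }\mu'.
\]
Taking the supremum over $\mu'=n^{-1}\sum_i\delta_{z_i}$ gives the first inequality in \eqref{eq:dual} for $H(x)=\sup_z\{e^{f(z)}-\lambda_1|x-z|\}$. The second follows in the same way for $G(x)=\inf_z\{f(z)+\lambda_2|x-z|\}$.

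(b) If a multiplier were zero, then $G$ or $H$ would be constant. This would give $G\le0$ and $I\le0$. Next, \eqref{eq:dual} gives $\tilde\mu(H)\le1$ and $\tilde\nu(G)\ge I$. By \eqref{eq:var},
\[
I\ge\tilde\nu(G)-\tilde\mu(e^G)+1\ge\tilde\nu(G)-\tilde\mu(H)+1\ge I .
\]
All these inequalities are thus equalities. In particular, $\tilde\mu(Z)=1$, $d\tilde\nu=e^Gd\tilde\mu$, and
\begin{equation}\label{eq:tight}
\tilde\mu(H)-\mu_n(H)=\lambda_1r_1,\quad \nu_n(G)-\tilde\nu(G)=\lambda_2r_2 .
\end{equation}
It follows that optimal transport moves mass from $x_i$ to $z$ only if $H(z)-H(x_i)=\lambda_1|z-x_i|$. Likewise it moves mass from $y_j$ to $z$ only if $G(y_j)-G(z)=\lambda_2|z-y_j|$.

(c) Let $Z_1$ be the set of $z\in Z$ that satisfy the first of these identities with some $x_i\ne z$. Define $Z_2$ similarly with some $y_j\neq z$. Both sets are nonempty by \eqref{eq:tight}. For $z\in Z_1$ and $t=|z-x_i|$,
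\[
H(z)-\lambda_1t\ge e^{G(x_i)}\ge H(z)e^{-\lambda_2t},
\]
so $H(z)>\lambda_1/\lambda_2$. For $z\in Z_2$ and $t=|z-y_j|$,
\[
H(z)e^{\lambda_2t}=e^{G(y_j)}\le H(z)+\lambda_1t,
\]
so $H(z)<\lambda_1/\lambda_2$. This proves the first claim and shows that $Z_1\cap Z_2=\emptyset$.

Off $Z_1$ we have $\tilde\mu\le\mu_n$, and off $Z_2$ we have $\tilde\nu\le\nu_n$. If $\lambda_1\ge\lambda_2$, then $\tilde\mu=\tilde\nu/H\le\nu_n$ on $Z_1$. If $\lambda_2\ge\lambda_1$, then $\tilde\nu=H\tilde\mu\le\mu_n$ on $Z_2$. \hfill$\square$

\subsection{Proof of the Upper Bounds}

Let $r_1=r_2=r\ge c/n$. Suppose the two sets contain distributions $\mu',\nu'$ with densities in $[1/4,4]$ and log-ratio $\ell'$. Put $\xi=r+\int(\ell'-\ell)^2$, and suppose $\sqrt\xi\log n\to0$. We claim that $\Delta(f)\le C\xi$ for every minimax score and for $f=\ell'$.

Let
\[
J(g)=\nu'(g)-\mu'(e^g)+1=\KL(\nu'\|\mu')-\nu'(\phi(g-\ell')).
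\]
A minimax score has $J(f)\ge I$. The LFDs are within $2r$ of $\mu'$ and $\nu'$, so \eqref{eq:var} with $g=\ell$ gives $I\ge J(\ell)-Cr$. Therefore
\[
\int\phi(f-\ell')\le C\xi .
\]
Also $e^f\le H\le1+\sqrt d/r$ by \eqref{eq:dual}, so $f-\ell'\le\log(Cn)$. Both bounds hold trivially for $f=\ell'$.

For bounded $t$, $\beta\in[1/2,2]$ and $(\beta-1)v^+\le1$, we have $\phi(\beta v+t)\le C(\phi(v)+t^2)$. This is checked separately for $v\le-1$, $|v|\le1$ and $v\ge1$. Taking $v=f-\ell'$ and $t=\beta\ell'-\ell$ gives
\[
\nu(\phi(\beta f-\ell))\le C(\xi+(\beta-1)^2)
\]
for $|\beta-1|\le1/\log(Cn)$. The case $\beta=1$ shows that $|\nu(f)-K|\le C\sqrt\xi$. Hence
\[
\mu(e^{\beta f})-1=\nu(\phi(\beta f-\ell))+\beta\nu(f)-K
\]
is negative at $\beta=1-C'\sqrt\xi$ and positive at $\beta=1+C'\sqrt\xi$, for a large constant $C'$. So $|\theta-1|\le C'\sqrt\xi$, and the claim follows from \eqref{eq:loss}.

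\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $(\mu',\nu')=(\hat\mu,\hat\nu)$, and let $w$ be the side of a bin. With high probability both histograms have densities in $[1/4,4]$, and then $\hat r\ge ch\ge c/n$. The bias--variance bound gives
\[
\int(\ell'-\ell)^2=O_P\big(w^2+(nw^d)^{-1}\big)=O_P(n^{-2/(d+2)}).
\]
Within a bin, the conditional true distribution is at Wasserstein distance $O(w^2)$ from the uniform one. Transporting bin by bin gives $\hat r=O_P(w\psi_d(nw^d)+w^2)$. The claim now gives all the stated rates.
\end{proof}

Taking $(\mu',\nu')=(\mu,\nu)$ instead proves the upper bound in Theorem~\ref{thm:cover}.

\subsection{The Hard Distributions}

From now on $d\ge3$ and $\mu$ is uniform. Let $\delta>0$ and $\eta\ge0$ be amplitudes bounded by a negative power of $n$. Let $s,s'$ be reciprocals of integers. Put
\[
v(w)=\frac{\delta s}{2\pi}\Big(1-\cos\frac{2\pi w}{s}\Big),\qquad 0\le w\le1 .
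\]
For $|t|\le2$, let $g_t$ be the density of $U+tv(U)$, where $U$ is uniform on $[0,1]$. The map $w\mapsto w+tv(w)$ is a bijection of $[0,1]$, and $g_t(w+tv(w))=1/(1+tv'(w))$. Hence
\[
g_t(w)=1-t\delta\sin(2\pi w/s)+O(\delta^2),
\]
with $|g_t'|\le C\delta/s$ and $|g_t''|\le C\delta/s^2$. Let $\nu^t$ have density
\[
\Big(\frac34+\frac{z^{(1)}}2\Big)\,g_t(z^{(2)})\,\Big(1+\eta\sin\frac{2\pi z^{(3)}}{s'}\Big),
\]
where $z^{(k)}$ denotes the $k$th coordinate.

The true post-change distribution is $\nu=\nu^1$. For large $n$ its density lies in $[1/2,2]$, so $|\ell|\le1$. The first factor alone gives $K\ge1/100$. The signed measure $\omega=\nu^2-\nu^1$ has density bounded by $C\delta$, and
\begin{equation}\label{eq:signal}
\omega(\ell)=\int_0^1(g_2-g_1)\log g_1=\delta^2/2+O(\delta^3).
\end{equation}
By the bound with $\psi_d$ and McDiarmid's inequality, with high probability
\begin{equation}\label{eq:W}
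\W(\mu_n,\mu)+\W(\nu_n,\nu)\le Ch .
\end{equation}

The next lemma is the key step. It limits how strongly a dual solution can correlate with the ripple in $g_1$.

\begin{lemma}\label{lem:blind}
With high probability, every dual solution, for any radii, with $\lambda_2\le1/(h\log^3n)$ satisfies $|G|\le3$ and
\[
\omega(G)\le C\lambda_2\Big(\frac{\delta^2s^2}{h}+\delta h+\frac{\log n}{\sqrt n}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $G$ is bounded.} By Theorem~\ref{thm:dual}(b), for every $t$,
\begin{align*}
\nu_n(G>t)&\ge\tilde\nu(G>t)\ge e^t\tilde\mu(H>e^t)\\
&\ge e^t\mu_n(H>e^t)\ge e^t\mu_n(G>t).
\end{align*}
In the same way, $\nu_n(G<-t)\le e^{-t}\mu_n(G<-t)$.

Divide $\cX$ into equal cubes of volume about $(\log n)^2/n$. Their diameter is $D\le Ch\log n$. With high probability each cube contains points of both samples, in a ratio between $1/3$ and $3$. For $t\ge2$ we then get
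\[
\mu_n(G>t)\le e^{-t}\nu_n(G>t)\le\tfrac12\mu_n(G>t-\lambda_2D).
\]
After $k=\lfloor\log_2n\rfloor+1$ iterations, $\mu_n(G>2+k\lambda_2D)<1/n$, so this mass is zero. Every cube contains some $x_i$, hence $G\le2+(k+1)\lambda_2D\le3$ for large $n$. The bound $G\ge-3$ is symmetric. Theorem~\ref{thm:dual}(c) now gives $\lambda_1\le e^3\lambda_2$.

\emph{Step 2: the penalized value.} For $\lambda\in(0,\infty)^2$ and samples $x,y$, define
\begin{multline*}
P_\lambda(x,y)=\min_{\mu',\nu'}\big\{\KL(\nu'\|\mu')\\
+\lambda_1\W(\mu',\mu_n)+\lambda_2\W(\nu',\nu_n)\big\}.
\end{multline*}
This is a two-sided version of the divergence in \cite{dm}. Let $(\lambda,G,H)$ be a dual solution for $(x,y)$, and let $y'$ be any other sample, with empirical distribution $\nu_n'$. By \eqref{eq:var}, $P_\lambda(x,y')\ge\nu_n'(G)-\mu_n(H)+1$. For $y'=y$ the LFDs attain equality. Thus
\begin{equation}\label{eq:subgrad}
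P_\lambda(x,y')-P_\lambda(x,y)\ge\nu_n'(G)-\nu_n(G).
\end{equation}

We also need the dependence of $P_\lambda$ on the positions of the points. Let $e=(i,j,k)$ range over $\{1,\ldots,n\}^2\times\{1,2\}$. We claim that
\begin{multline}\label{eq:edges}
P_\lambda=\min_{a,b}\sum_e\Big\{b_e\log\frac{b_e}{a_e}\\
+\min(\lambda_1a_e,\lambda_2b_e)\,|x_i-y_j|\Big\},
\end{multline}
where $a,b\ge0$, $\sum_{j,k}a_{ijk}=1/n$ and $\sum_{i,k}b_{ijk}=1/n$.

For ``$\le$'', place both masses $a_e,b_e$ at $x_i$ if $\lambda_2b_e\le\lambda_1a_e$, and at $y_j$ otherwise. Then use the log-sum inequality. For ``$\ge$'', let $L=d\nu'/d\mu'$. Under optimal couplings, let $\alpha_i(z)$ and $\beta_j(z)$ be the fractions of $\mu'$ and $\nu'$ at $z$ that come from $x_i$ and $y_j$. By the triangle inequality, the penalized objective is at least
\[
\sum_{i,j}\int\alpha_i\beta_j\big\{L\log L+\min(\lambda_1,\lambda_2L)|x_i-y_j|\big\}\,d\mu'.
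\]
Let $a_e,b_e$ be the integrals of $\alpha_i\beta_j$ against $\mu',\nu'$, over $\{\lambda_2L\le\lambda_1\}$ for $k=1$ and over its complement for $k=2$. Jensen's inequality gives \eqref{eq:edges}.

\emph{Step 3: moving the sample.} Draw $y_j(0)\sim\nu^0$, and obtain $y_j(t)\sim\nu^t$ by adding $tv(y_j(0)^{(2)})$ to the second coordinate. Let $F_\lambda(t)=\E P_\lambda(x,y(t))$. The reflection $z^{(2)}\mapsto1-z^{(2)}$ preserves $\mu$ and exchanges $\nu^t$ with $\nu^{-t}$. Hence $F_\lambda$ is even.

Use the minimizer of \eqref{eq:edges} for $y(t)$ as a candidate for both $y(t+1)$ and $y(t-1)$. For vectors $\zeta\ne0$ and $\zeta'$,
\[
|\zeta+\zeta'|+|\zeta-\zeta'|-2|\zeta|\le|\zeta'|^2/|\zeta| .
\]
For each $j$, the coefficients of the distances in \eqref{eq:edges} sum to at most $\lambda_2/n$. So for $t=0,1$, the second difference of $P_\lambda(x,y(\cdot))$ at $t$ is at most
\[
\frac{\lambda_2\delta^2s^2}{n}\sum_j\frac1{\min_i|x_i-y_j(t)|}.
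\]
Each summand has mean at most $\int_0^\infty\min(1,Cn\tau^{-d})\,d\tau\le C/h$. Together with $F_\lambda(-1)=F_\lambda(1)$, the two second differences give
\begin{equation}\label{eq:flat}
F_\lambda(2)-F_\lambda(1)\le C\lambda_2\delta^2s^2/h .
\end{equation}

\emph{Step 4: resampling.} Since $\nu^2\ge(1-2\delta)\nu$, we can write $\nu^2=(1-2\delta)\nu+2\delta\vartheta$ with a probability measure $\vartheta$. Obtain $y'$ from $y$ by replacing each $y_j$, independently with probability $2\delta$, by a fresh draw from $\vartheta$. Then $y'$ is a sample from $\nu^2$. Let $Q_\lambda=\E[P_\lambda(x,y')\mid x,y]$, so that $\E Q_\lambda=F_\lambda(2)$.

The conditional mean of $\nu_n'-\nu_n$ is $\omega+2\delta(\nu-\nu_n)$. Averaging \eqref{eq:subgrad} over $y'$ and using \eqref{eq:W}, we find that every dual solution satisfies
\begin{equation}\label{eq:resample}
\omega(G)\le Q_\lambda-P_\lambda+C\lambda_2\delta h .
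\end{equation}

\emph{Step 5: uniformity in $\lambda$.} We claim that with high probability, for all $\lambda\in(0,n]^2$,
\begin{equation}\label{eq:conc}
|P_\lambda-F_\lambda(1)|+|Q_\lambda-F_\lambda(2)|\le C(\lambda_1+\lambda_2)\frac{\log n}{\sqrt n}.
\end{equation}
Changing one training point changes $P_\lambda$ and $Q_\lambda$ by at most $(\lambda_1+\lambda_2)\sqrt d/n$. By McDiarmid's inequality, \eqref{eq:conc} fails for a fixed $\lambda$ with probability at most $4e^{-c\log^2n}$. We take a union bound over a geometric grid in $[1/n,n]^2$ with ratio $1+1/n$.

Let $\lambda_0=\min(\lambda_1,\lambda_2)$. If $\lambda\le\lambda'\le(1+1/n)\lambda$ coordinatewise, then $P_\lambda\le P_{\lambda'}\le(1+1/n)P_\lambda$. Also $P_\lambda\le\lambda_0\W(\mu_n,\nu_n)\le\lambda_0\sqrt d$. These bounds pass to $Q_\lambda$ and $F_\lambda$, and they extend \eqref{eq:conc} to all of $[1/n,n]^2$. If $\lambda_0<1/n$, the triangle and Pinsker inequalities give
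\[
|P_\lambda-\lambda_0\W(\mu_n,\nu_n)|\le d\lambda_0^2 .
\]
In this range it suffices to apply McDiarmid's inequality to $\W(\mu_n,\nu_n)$ and $\E[\W(\mu_n,\nu_n')\mid x,y]$.

The lemma follows from \eqref{eq:flat}--\eqref{eq:conc} and $\lambda_1\le e^3\lambda_2$.
\end{proof}

\subsection{Accurate Scores Have Small Multipliers}

Let $f$ be a minimax score with $\Delta(f)<\infty$, and let $u=\theta f-\ell$ as in \eqref{eq:loss}. We first note a bound on $\theta$. Suppose some $\sigma\in\cP_1$ has $\W(\sigma,\mu)=o(1)$ and $\sigma(|u|)=o(1)$. On $\{z^{(1)}\ge0.9\}$ we have $\ell\ge\log1.2-o(1)$. So $\theta f\ge0.1$ on a set of $\sigma$-mass at least $1/20$. Since $\sigma(e^f)\le1$,
\begin{equation}\label{eq:theta}
\theta\ge1/30 .
\end{equation}
The next two lemmas show that an accurate score satisfies
\begin{equation}\label{eq:three}
\theta\ge\frac1{30},\quad \theta\lambda_2\le\frac{C\kappa\delta}{h},\quad \int|\theta G-\ell|\le C\kappa\delta .
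\end{equation}
Here $\kappa\in(0,1]$ is a constant to be chosen, and $C$ does not depend on $\kappa$ or $\rho$.

\begin{lemma}\label{lem:conic}
Suppose $\Lip(\ell)=o(\delta/h)$. With high probability, every conic score $f=G$ with $\int|u|\le\kappa\delta$ satisfies \eqref{eq:three}.
\end{lemma}

\begin{proof}
For $z\in\cX$, let $j$ attain the maximum in \eqref{eq:conic}, and put $z'=(z+y_j)/2$. Then $G(z')-G(z)=\lambda_2|z-z'|$, and $j$ also attains the maximum at $z'$. Ties between different indices occur on a null set. So $z\mapsto z'$ is injective up to a null set, with Jacobian $2^{-d}$. Integrating
\[
(\theta\lambda_2-\Lip(\ell))\,|z-z'|\le u(z')-u(z)
\]
and using $\int|z-z'|\,dz\ge ch$, we obtain
\[
\theta\lambda_2\le\Lip(\ell)+\frac Ch\int|u|\le C\kappa\delta/h .
\]
By \eqref{eq:W}, $\mu_n(|u|)\le\int|u|+Ch\Lip(u)=o(1)$. Hence \eqref{eq:theta} applies with $\sigma=\mu_n$. The last bound in \eqref{eq:three} is the hypothesis.
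\end{proof}

A general minimax score may vary freely between $G$ and $\log H$, and it needs more care. Fix $\rho\in(0,1]$ and take
\begin{equation}\label{eq:param}
\begin{gathered}
s=\delta,\qquad h^{2/3}/2\le\delta\le h^{1/2},\\
\eta=\kappa\rho\delta,\qquad 1/s'=\lceil M_0/\eta\rceil ,
\end{gathered}
\end{equation}
where $M_0=M_0(d)$ is chosen below. Then $(\mu,\nu)\in\cF_M$ for some $M=M(d)$. Also $\ell=\ell_0+O(\eta)$, where $\ell_0$ omits the third factor of the density and has a Lipschitz constant independent of $M_0$.

Divide $\cX$ into the fewest equal cubes of diameter at most $w=\rho h/4$. For a measure $\sigma$, let $S\sigma$ spread its mass uniformly within each cube. Let $m$ be the density of $S(\mu_n+\nu_n)$, and put
\[
\varepsilon=\int|u|(1+m).
\]
The number of pairs of training points sharing a cube has mean and variance $O(n)$. With high probability no cube holds more than $\log n$ points. So with high probability $\int m^2\le C_\rho$ and $m\le C_\rho\log n$, where $C_\rho$ depends on $\rho$. Since $|u|\le C(\sqrt{\phi(u)}+\phi(u))$, this gives
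\begin{equation}\label{eq:eps}
\varepsilon\le C_\rho\big(\sqrt{\cL}+\cL\log n\big).
\end{equation}

\begin{lemma}\label{lem:general}
Assume \eqref{eq:param}. With high probability, the following holds for all $r_1,r_2\ge\rho h$. If $G\le f\le\log H$ for a dual solution and $\varepsilon<\eta/120$, then $\min(r_1,r_2)<\eta$ and \eqref{eq:three} holds.
\end{lemma}

\begin{proof}
The bound \eqref{eq:theta} applies with $\sigma=S\mu_n$. Let $\lambda$ be the larger multiplier and $r$ the corresponding radius. Note that $w\le r/4$.

\emph{Step 1.} We show that, with $C_0$ independent of $M_0$,
\begin{equation}\label{eq:osc}
\theta\lambda r\le C_0(r+\eta).
\end{equation}
Suppose first that $\lambda=\lambda_2$. Then $S\nu_n(f)\ge\nu_n(G)-\lambda w$. Since $\tilde\nu(1/H)=1$,
\[
S\tilde\nu(f)\le\tilde\nu(\log(H+\lambda w))\le\tilde\nu(G)+\lambda w .
\]
By \eqref{eq:tight}, $\lambda r/2\le(S\nu_n-S\tilde\nu)(f)$. The two measures are at distance at most $2r$, and their densities are at most $m$ by Theorem~\ref{thm:dual}(c). Substituting $\theta f=\ell_0+O(\eta)+u$ proves \eqref{eq:osc}.

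Now suppose that $\lambda=\lambda_1$. Then $\lambda w\le1/4$ by \eqref{eq:dual}. Let $\chi(t)=\exp(\min(t,61))$. We have
\begin{align*}
S\mu_n(\chi(f))&\le\mu_n(H)+\lambda w=1-\lambda r+\lambda w,\\
S\tilde\mu(\chi(f))&\ge e^{-\lambda w}\,\tilde\nu(G\le61)\ge1-\lambda w-\tilde\nu(G>61).
\end{align*}
On $\{f>60\}$ we have $u\ge60\theta-1\ge30\theta$. Hence
\[
\tilde\nu(G>61)\le\nu_n(G>61)\le S\nu_n(f>60)\le\varepsilon/\theta ,
\]
and so $\theta\lambda r/2\le(S\tilde\mu-S\mu_n)(\theta\chi(f))+\varepsilon$. Because $\chi$ is Lipschitz, $\theta\chi(f)$ differs by at most $C(|u|+\eta)$ from the $C$-Lipschitz function $\theta\chi(\ell_0/\theta)$. We obtain \eqref{eq:osc} as before.

\emph{Step 2.} We show that $r<\eta$. Otherwise $\theta\lambda\le2C_0$. Divide $\cX$ into cubes of side $s'$. With high probability, the $(\mu_n+\nu_n)$-mass of each is at most four times its volume. One of the LFDs is dominated by $\mu_n+\nu_n$ and is concentrated on $Z$. So at least a quarter of the cubes meet $Z$.

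Let $z,z'$ lie in such a cube, with $|u|\le\eta/10$ at both points. Then $f(z')\ge-60$. Comparing both points with a contact point of the cube gives
\[
e^{f(z)}\le e^{f(z')+\lambda\sqrt d\,s'}+\lambda\sqrt d\,s'.
\]
Hence $\theta(f(z)-f(z'))\le C_1s'$, and
\[
\ell(z)-\ell(z')\le\eta/5+C_1s'.
\]
The function $\sin(2\pi z^{(3)}/s')$ is at least $1/2$ on one third of the cube and at most $-1/2$ on another third. For $z$ in the first part and $z'$ in the second, $\ell(z)-\ell(z')\ge\eta-C_2s'$. The constants $C_1,C_2$ do not depend on $M_0$, and $s'\le\eta/M_0$. For $M_0$ large, the two bounds are incompatible. So $|u|>\eta/10$ throughout one of the two parts. Summing over the cubes gives $\varepsilon\ge\eta/120$, a contradiction.

\emph{Step 3.} Now \eqref{eq:osc} gives $\theta\lambda r\le2C_0\eta$, hence $\theta\lambda\le2C_0\kappa\delta/h$. By \eqref{eq:theta}, $\lambda\le Ch^{-1/2}$, so Lemma~\ref{lem:blind} gives $|G|\le3$. With $t=\lambda\dist(z,Z)$ we have $e^{f(z)}\le e^{G(z)+t}+t$, and therefore
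\[
0\le f(z)-G(z)\le(1+e^3)\,\lambda\dist(z,Z).
\]
The LFD with radius $r$ is concentrated on $Z$. By \eqref{eq:W}, it is within $r+Ch$ of a distribution with density at least $1/2$. Thus $\int\dist(z,Z)\,dz\le2(r+Ch)\le Cr/\rho$, and
\[
\int|\theta G-\ell|\le\varepsilon+C\theta\lambda r/\rho\le C\kappa\delta . \qedhere
\]
\end{proof}

\subsection{Proof of the Lower Bounds}

Suppose a dual solution satisfies \eqref{eq:three}. Then $\lambda_2\le C\delta/h$, so Lemma~\ref{lem:blind} applies. By \eqref{eq:signal}, $\theta\,\omega(G)\ge\delta^2/3-C\kappa\delta^2$. For small $\kappa$ we conclude that
\begin{equation}\label{eq:key}
\frac{\delta^2}4\le C\theta\lambda_2\Big(\frac{\delta^2s^2}{h}+\delta h+\frac{\log n}{\sqrt n}\Big).
\end{equation}
None of the events used so far depends on the radii or on the score.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use \eqref{eq:param} with $1/\delta=\lceil h^{-2/3}\rceil$. Then $\delta^4/h\le\delta h$, and $n^{-1/2}\log n=o(\delta h)$ because $d\ge5$. Under \eqref{eq:three}, the right side of \eqref{eq:key} is at most $C\kappa\delta^2$. This is impossible for a small fixed $\kappa$.

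By Lemmas~\ref{lem:conic} and~\ref{lem:general}, every score in (i) or (ii) with finite excess delay therefore has $\varepsilon\ge\eta/120$. Then \eqref{eq:eps} gives $\cL\ge c\,\delta^2$, with $c$ depending on $d$ and $\rho$. Finally, \eqref{eq:loss} gives $\Delta(f)\ge\cL/K\ge c\,n^{-4/(3d)}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cover}]
We always have $r_*\ge\rho h$ for some $\rho=\rho(d)\le1$. Use \eqref{eq:param} with $\kappa$ small enough for \eqref{eq:key} and $1/\delta=\lceil1/(\tau\sqrt h)\rceil$, where $\tau\in(0,1]$. Suppose that a minimax score for $r_1=r_2=r\ge r_*$ has $\varepsilon<\eta/120$. By Lemma~\ref{lem:general}, $r<\eta$ and \eqref{eq:key} holds.

The true distributions are within $r/2$ of the empirical ones. So \eqref{eq:dual} gives $\nu(G)\ge I+\lambda_2r/2$ and $\mu(H)\le1-\lambda_1r/2$. Applying \eqref{eq:var} to $(\mu,\nu)$ with $g=G$, and to the LFDs with $g=\ell$, we get
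\[
(\lambda_1+\lambda_2)\,r/2\le K-I\le Cr .
\]
Thus $\lambda_2\le C$. Also $\nu(f)\ge I\ge K/2$ and $\theta\nu(f)\le K$, so $\theta\le2$. Now \eqref{eq:key} reads $\delta^2/4\le C(\tau^2+o(1))\delta^2$, which is false for small $\tau$. Hence $\varepsilon\ge\eta/120$, and $\Delta(f)\ge c\delta^2\ge c'n^{-1/d}$ by \eqref{eq:eps} and \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
Take $\eta=0$, $1/s=\lceil h^{-2/(2+\alpha)}\rceil$ and $\delta=s^\alpha$. The bounds on $g_1$ and its derivatives show that $q$ has bounded $C^\alpha$ norm. Both $s/h$ and $\delta/h$ tend to infinity, so $\Lip(\ell)\le C(1+\delta/s)=o(\delta/h)$. Moreover, $\delta^2s^2/h\le\delta h$ and $n^{-1/2}\log n=o(h^2)$. As before, \eqref{eq:three} and \eqref{eq:key} are incompatible for small $\kappa$.

By Lemma~\ref{lem:conic}, every conic score with finite excess delay has $\int|u|>\kappa\delta$. Since $\int|u|\le C\sqrt{\cL}$, we obtain $\Delta(f)\ge c\delta^2$, which is the stated bound.
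\end{proof}

\begin{thebibliography}{99}

\bibitem{page} E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, 1954.

\bibitem{lorden} G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, 1971.

\bibitem{lai} T.~L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{uvm} J.~Unnikrishnan, V.~V. Veeravalli, and S.~P. Meyn, ``Minimax robust quickest change detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{molloy} T.~L. Molloy and J.~J. Ford, ``Misspecified and asymptotically minimax robust quickest change detection,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.

\bibitem{gao18} R.~Gao, L.~Xie, Y.~Xie, and H.~Xu, ``Robust hypothesis testing using Wasserstein uncertainty sets,'' in \emph{Proc. NeurIPS}, 2018.

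\bibitem{xie22} L.~Xie, ``Minimax robust quickest change detection using Wasserstein ambiguity sets,'' arXiv:2204.13034, 2022.

\bibitem{xlv} L.~Xie, Y.~Liang, and V.~V. Veeravalli, ``Distributionally robust quickest change detection using Wasserstein uncertainty sets,'' in \emph{Proc. AISTATS}, 2024.

\bibitem{xgx} L.~Xie, R.~Gao, and Y.~Xie, ``Robust hypothesis testing with Wasserstein uncertainty sets,'' arXiv:2105.14348, 2021.

\bibitem{bkm} J.~Blanchet, Y.~Kang, and K.~Murthy, ``Robust Wasserstein profile inference and applications to machine learning,'' \emph{J. Appl. Probab.}, vol.~56, 2019.

\bibitem{gao23} R.~Gao, ``Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality,'' \emph{Oper. Res.}, vol.~71, 2023.

\bibitem{bm} L.~Birg\'e and P.~Massart, ``Rates of convergence for minimum contrast estimators,'' \emph{Probab. Theory Related Fields}, vol.~97, 1993.

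\bibitem{kur} G.~Kur, F.~Gao, A.~Guntuboyina, and B.~Sen, ``Convex regression in multidimensions: Suboptimality of least squares estimators,'' \emph{Ann. Statist.}, vol.~52, 2024.

\bibitem{chatterjee} S.~Chatterjee, ``A new perspective on least squares under convex constraint,'' \emph{Ann. Statist.}, vol.~42, 2014.

\bibitem{pfister} C.-E. Pfister, ``On the symmetry of the Gibbs states in two dimensional lattice systems,'' \emph{Comm. Math. Phys.}, vol.~79, 1981.

\bibitem{pollak} M.~Pollak, ``Optimal detection of a change in distribution,'' \emph{Ann. Statist.}, vol.~13, 1985.

\bibitem{siegmund} D.~Siegmund, \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, 1985.

\bibitem{bl} S.~G. Bobkov and M.~Ledoux, ``A simple Fourier analytic proof of the AKT optimal matching theorem,'' \emph{Ann. Appl. Probab.}, vol.~31, 2021.

\bibitem{gk} R.~Gao and A.~Kleywegt, ``Distributionally robust stochastic optimization with Wasserstein distance,'' \emph{Math. Oper. Res.}, vol.~48, 2023.

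\bibitem{dm} P.~Dupuis and Y.~Mao, ``Formulation and properties of a divergence used to compare probability measures without absolute continuity,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~28, 2022.

\end{thebibliography}

\end{document}
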